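# An elementary proof of the large-sample error rate of quartet-based summary methods on four taxa

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quartet-based summary methods estimate a species tree by maximising its agreement with the quartets of N gene trees. On four taxa, suppose that each gene tree independently has the correct topology with probability p ∈ (1/3, 1), and each wrong topology with probability q = (1 − p)/2. Chan, Li and Scornavacca determined the exponential rate at which the error probability then decays. We give a short proof of their theorem. Both bounds come from a single sum, using only the binomial theorem and the fact that the middle binomial coefficient is the largest. No Stirling approximation, optimisation or limit theorem is needed. The same sum gives bounds for every N that agree up to a factor depending only on p. It also handles unequal probabilities for the wrong topologies, provided the correct topology remains strictly the most likely.

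**Keywords:** species tree, error exponent, plurality vote, sample complexity

**MSC Classification:** 60C05, 60F10, 92D15

## 1 Introduction

The genes of a group of species need not share the history of the species themselves. Summary methods allow for this by building a tree for each gene and then combining these trees. In its exact mode, ASTRAL (Mirarab et al., 2014) returns a species tree that agrees with as many gene tree quartets as possible. Under the multispecies coalescent (MSC), the chance that it returns a wrong tree (the *error probability*) vanishes as the number N of gene trees grows. Shekhar, Roch, and Mirarab (2017) bounded the number of genes needed to bring this chance below a given level (the *sample complexity*).

Chan, Li, and Scornavacca (2022) asked how fast the error probability vanishes. Their central result, Theorem 1 below, gives the exact exponential rate for four taxa. Their proof estimates multinomial probabilities by Stirling's formula and finds the most likely tie by differentiation. A recursive case analysis then shows that this tie dominates every other erroneous outcome.

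On four taxa the method is a plurality vote among three topologies, and its exponent has been derived in other settings. The closest work is that of Roch (2012), who analysed the same vote for rooted three-taxon trees under the MSC. He reduced the problem to a contest with one wrong topology, and applied Cramér's large-deviation theorem to obtain the closed form ln ρ used below. Karge (2026) treats majority voting with abstentions by a Chernoff bound and Cramér's theorem. Arnal, Cabannes, and Perchet (2024) treat the empirical mode of a finite distribution by the method of types and the calculation of an information projection. The derivations from Cramér's theorem are brief because that theorem supplies the difficult half, the lower bound on the error probability.

In this paper we obtain both halves directly. We keep Roch's reduction, and group the outcomes by the number m of gene trees that support either of the two contestants. Each group is a two-way vote, which can be estimated in the way that is familiar for repetition codes (see MacKay, 2003, Chapter 1). Up to a factor that is uniform in m, this estimate is a pure mth power. The binomial theorem therefore adds up all the groups exactly, and the most likely erroneous outcome never has to be found. The exponent and the separate ingredients are known, and our contribution is this way of combining them.

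Section 2 contains the complete proof, followed by two extensions. Sections 3 and 4 recover an upper bound for larger trees and the 4-taxon sample complexity under the MSC.

## 2 4-taxon species tree

Let S be a binary species tree on four taxa. Number the three unrooted topologies so that topology 1 is that of S. We draw N ≥ 1 independent gene trees, whose topologies have probabilities

$$p,\ q,\ q, \qquad\text{where}\qquad \tfrac13<p<1,\quad q=\tfrac{1-p}{2}.$$

(If p = 1, no error occurs.) Let $N_i$ count the gene trees with topology i. ASTRAL returns a topology with the largest count, choosing uniformly at random in case of a tie.

**Definition 1** *Following Chan et al. (2022), put*

$$c=\frac{1}{2+\sqrt{q/p}},\qquad f(p)=-2c\ln c-(1-2c)\ln(1-2c)+c\ln p+(1-c)\ln q .$$

*We also write $s=\sqrt{pq}$ and $\rho=\rho(p)=q+2s$.*

**Theorem 1** (Chan et al., 2022) *In the setting above, as $N\to\infty$,*

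$$\ln P(\text{error})\sim f(p)N .$$

*Proof* Let $Q=P(N_1\le N_2)$. When $N_1\le N_2$, topology 1 is at best tied for first place, so it is chosen with probability at most 1/2. Conversely, an error requires $N_1\le N_2$ or $N_1\le N_3$. Hence

$$\tfrac12Q\le P(\text{error})\le 2Q. \tag{1}$$

Grouping the outcomes by $m=N_1+N_2$ and $j=N_1$ gives

$$Q=\sum_{m=0}^{N}\binom Nm q^{N-m}B_m,\qquad B_m=\sum_{0\le j\le m/2}\binom mj p^jq^{m-j}. \tag{2}$$

Since $q\le s$, each product $p^jq^{m-j}=s^{2j}q^{m-2j}$ in $B_m$ is at most $s^m$, and the coefficients $\binom mj$ sum to at most $2^m$. In the term $j=\lfloor m/2\rfloor$, the product is $s^m$ or $(q/s)s^m$. The coefficient of this term is the largest of $m+1$ numbers with sum $2^m$, so it is at least $2^m/(N+1)$. Thus

$$\frac{q}{s(N+1)}\,(2s)^m\le B_m\le(2s)^m .$$

Substituting in (2) and applying the binomial theorem,

$$\frac{q}{s(N+1)}\,\rho^N\le Q\le\rho^N. \tag{3}$$

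By (1) and (3), $\ln P(\text{error})=N\ln\rho+O(\ln(N+1))$. Here $\ln\rho\ne0$, because $\rho=1-(\sqrt p-\sqrt q)^2<1$. Finally, $c=s/\rho$ and $1-2c=q/\rho$, so

$$f(p)=2c\ln\frac sc+(1-2c)\ln\frac{q}{1-2c}=\ln\rho. \tag{4}$$

This proves the theorem. □

**Note.** The rule for ties does not affect the rate. If topology 2 is level with or ahead of topology 1 after N − 1 genes, and the last gene has topology 2, then every rule makes an error. So for any rule, the lower bound in (1) can be replaced by q times the value of Q for N − 1 genes.

The corollary of Chan et al. (2022) on the Robinson–Foulds (RF) distance follows as in their paper.

**Corollary 2** *In the setting of Theorem 1, the RF distance from the inferred tree to S satisfies $\ln E[RF]\sim f(p)N$.*

*Proof* The distance is 2 when an error occurs and 0 otherwise. □

Inequalities (1) and (3) already hold for every N. A closer estimate of the middle binomial coefficient narrows them to a constant factor.

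**Theorem 3** *In the setting of Theorem 1, for every $N\ge1$,*

$$\sqrt{\frac{q}{8p}}\;\frac{\rho^N}{\sqrt{N+1}}\;\le\;P(\text{error})\;\le\;\frac{\sqrt6\,p}{p-q}\;\frac{\rho^N}{\sqrt{N+1}} .$$

Appendix A has the proof. For fixed p, the lower bound in Theorem 3 of Chan et al. (2022) has order $\rho^N/N$, and their upper bound has order at least $N\rho^N$. The true order $\rho^N/\sqrt N$ can also be deduced from the work of Bahadur and Ranga Rao (1960), which we do not use.

The equality of the two wrong probabilities played almost no part in the proof of Theorem 1. Dropping it gives Theorem 4 of Chan et al. (2022), together with explicit bounds.

**Theorem 4** *On four taxa, let the independent gene trees have topology probabilities $p_1>p_2\ge p_3\ge0$, where topology 1 is correct, $p_2>0$ and $p_1+p_2+p_3=1$. Break ties uniformly, and put $\rho_2=p_3+2\sqrt{p_1p_2}$. Then $\rho_2<1$, and for every $N\ge1$,*

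$$\frac{\sqrt{p_2/p_1}}{2(N+1)}\,\rho_2^N\le P(\text{error})\le2\rho_2^N .$$

*In particular, $\ln P(\text{error})\sim N\ln\rho_2$.*

Appendix B gives the details and matches $\ln\rho_2$ with their expression.

## 3 General species tree

The upper bound passes to more taxa through the union bound over quartets used by Shekhar et al. (2017) and Chan et al. (2022).

**Theorem 5** *Let S be a binary species tree on $n\ge4$ taxa, and let the N gene trees be independent, identically distributed binary trees on these taxa. Suppose that for each quartet the two wrong topologies are equally likely, and the correct one has probability at least $p_{\min}\in(1/3,1)$. Then ASTRAL in its exact mode satisfies*

$$P(\text{error})\le2\binom n4e^{f(p_{\min})N}.$$

*Proof* Every other unrooted binary tree differs from S on some quartet. So if the correct topology has strictly the largest count on every quartet, S is the unique maximiser of the quartet score.

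A quartet with p = 1 always meets this condition. By (3), a quartet with p < 1 fails it with probability at most $2\rho(p)^N$. The function $\rho(p)=1-(\sqrt p-\sqrt q)^2$ decreases on (1/3, 1). Summing over the quartets and using (4) gives the bound. □

This yields the upper bound on the exponent in Theorem 5 of Chan et al. (2022). The rest of that theorem concerns the joint behaviour of different quartets, and we do not treat it.

## 4 Sample complexity under the multispecies coalescent

Under the MSC, a quartet whose internal branch has length l > 0 in coalescent units has $p=1-\frac23e^{-l}$ and $q=\frac13e^{-l}$. Identity (4) lets us recover Theorem 6 of Chan et al. (2022) without their series calculations. The short-branch constant also appears in Roch (2012).

**Theorem 6** *Consider a 4-taxon species tree under the MSC, with independent and correctly reconstructed gene trees. Let $N(\epsilon)$ be the least $N\ge1$ for which $P(\text{error})\le\epsilon$, and put $g(l)=1/f(1-\frac23e^{-l})$. For fixed $l>0$,*

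$$N(\epsilon)\sim g(l)\ln\epsilon\qquad(\epsilon\to0).$$

*Moreover, $g(l)\sim-\frac43l^{-2}$ as $l\to0$.*

*Proof* By (4), $g(l)=1/\ln\rho$. For $\epsilon<1$, the upper bounds in (1) and (3) give $N(\epsilon)\le\lceil g(l)\ln(\epsilon/2)\rceil$. The error probability is positive for every N, so $N(\epsilon)\to\infty$ as $\epsilon\to0$. Theorem 1 then gives $\ln\epsilon\ge(1+o(1))N(\epsilon)\ln\rho$, and dividing by $\ln\rho<0$ gives the matching lower bound.

As $l\to0$, both p and q tend to 1/3, so

$$1-\rho=\frac{(p-q)^2}{(\sqrt p+\sqrt q)^2}=\frac{(1-e^{-l})^2}{(\sqrt p+\sqrt q)^2}\sim\frac34l^2 .$$

Hence $\ln\rho\sim-\frac34l^2$. □

## 5 Discussion

The earlier proofs known to us take one of two routes. The first looks for the dominant erroneous outcome (Chan et al., 2022; Arnal et al., 2024). It needs entropy estimates for multinomial coefficients, the solution of a constrained optimisation problem, and an approximation of the optimiser by integer counts. Here the binomial theorem sums over all values of m at once, so none of these steps arises. The optimiser c enters the proof of Theorem 1 only in (4), to put the answer in its published form.

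The second route invokes Cramér's theorem (Roch, 2012; Karge, 2026). Written out in the usual way, it minimises a moment generating function and applies Markov's inequality for the upper bound. For the lower bound it changes the measure, and then needs a concentration estimate or limit theorem under the new measure. Our comparison of $p^jq^{m-j}$ with $s^m$ is the algebraic trace of that change of measure. However, the probabilistic estimate is replaced by the observation that the largest of m + 1 numbers is at least their mean.

The simplification relies on each gene changing $N_1-N_2$ by at most one. With more taxa, a single gene can change the score difference between two species trees by many quartets, and the sum corresponding to (2) need not be binomial. The argument therefore does not determine the exact exponent for general species trees.

## Appendix A Proof of Theorem 3

Put $b_m=2^{-m}\binom m{\lfloor m/2\rfloor}$. We first verify the classical Wallis-type bounds

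$$\frac1{2(m+1)}\le b_m^2\le\frac1{m+1}. \tag{5}$$

They hold for m = 0. For $k\ge1$ we have $b_{2k-1}=b_{2k}=\prod_{i=1}^k\frac{2i-1}{2i}$, and so

$$(2k+1)b_{2k}^2=\prod_{i=1}^k\frac{(2i-1)(2i+1)}{(2i)^2}\le1,\qquad 4k\,b_{2k}^2=\prod_{i=2}^k\frac{(2i-1)^2}{(2i-2)(2i)}\ge1 .$$

This gives (5) for $m=2k-1$ and $m=2k$.

For the lower bound, keep the middle term of $B_m$ as before. By (5),

$$B_m\ge\frac qs\,b_m(2s)^m\ge\frac{\sqrt{q/p}}{\sqrt{2(N+1)}}\,(2s)^m .$$

Substituting in (2) and using (1) gives the stated lower bound.

For the upper bound, replace each coefficient in $B_m$ by the middle one. The products $p^jq^{m-j}$ form a geometric progression, with largest term at most $s^m$ and ratio q/p as j decreases. Hence $B_m\le\frac p{p-q}\,b_m(2s)^m$. Let $\theta=2s/\rho$, which exceeds 2/3 because $q<s$, and let $w_m=\binom Nm\theta^m(1-\theta)^{N-m}$. By (2), (5) and the Cauchy–Schwarz inequality,

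$$Q\le\frac{p\,\rho^N}{p-q}\sum_{m=0}^N\frac{w_m}{\sqrt{m+1}}\le\frac{p\,\rho^N}{p-q}\left(\sum_{m=0}^N\frac{w_m}{m+1}\right)^{1/2}.$$

The identity $\frac1{m+1}\binom Nm=\frac1{N+1}\binom{N+1}{m+1}$ shows that the last sum equals

$$\frac{1-(1-\theta)^{N+1}}{\theta(N+1)}\le\frac3{2(N+1)} .$$

The upper bound now follows from $P(\text{error})\le2Q$. □

## Appendix B Proof of Theorem 4

Let $Q_i=P(N_1\le N_i)$ for i = 2, 3. The argument for (1) gives

$$\tfrac12Q_2\le P(\text{error})\le Q_2+Q_3 .$$

For $\{i,k\}=\{2,3\}$, put $s_i=\sqrt{p_1p_i}$ and $\rho_i=p_k+2s_i=1-(\sqrt{p_1}-\sqrt{p_i})^2$. Then $\rho_3\le\rho_2<1$. With the convention $0^0=1$, the counterpart of (2) is

$$Q_i=\sum_{m=0}^N\binom Nm p_k^{N-m}\sum_{0\le j\le m/2}\binom mj s_i^{2j}p_i^{m-2j}.$$

Since $p_i\le s_i$, the inner sum is at most $(2s_i)^m$, so $Q_i\le\rho_i^N\le\rho_2^N$. For i = 2, the middle term of the inner sum is at least $(p_2/s_2)(2s_2)^m/(N+1)$, so $Q_2\ge\sqrt{p_2/p_1}\,\rho_2^N/(N+1)$. This proves both bounds, and taking logarithms gives the rate. □

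Chan et al. (2022) write this rate as

$$-2c\ln c-(1-2c)\ln(1-2c)+c\ln(p_1p_2)+(1-2c)\ln p_3,\qquad c=\frac1{2+p_3/s_2}.$$

Here $c=s_2/\rho_2$ and $1-2c=p_3/\rho_2$, so the expression equals $2c\ln\rho_2+(1-2c)\ln\rho_2=\ln\rho_2$, as in (4). When $p_3=0$, the terms with the factor $1-2c$ are read as zero.
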